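# How Many Training Points Must Interact? Sharp Rates for Representor Theories of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The representor theory of Shilton, Gupta, Rana and Venkatesh expands one gradient step of a neural network as a series over tuples of training points. We determine how accurate any such formula can be when each term involves at most $k$ points. For ReLU networks with $D$ hidden layers, spectral norms at most one and arbitrary width, the best worst-case error at learning rate $\eta$ is of order $\eta/\sqrt{k\log^{(D-1)}k}$, where $\log^{(j)}$ is the $j$-fold logarithm. The upper and lower bounds agree up to constants depending only on $D$. The lower bound allows arbitrary kernels, covers kernel warping, and is witnessed by networks of nearly quadratic width in $k$. The upper bound is an explicit formula whose error is asymptotically smaller than the mini-batch rate $\eta/\sqrt k$ at every depth.

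## 1 Introduction

Kernel models describe a training step as a sum over the training set. The neural tangent kernel (NTK) [1] gives one term per training point, and higher-order models [2, 3] add corrections that couple several points. Shilton et al. [4] take this to all orders. Their local-extrinsic neural kernel (LeNK) expresses a gradient step as an infinite series over tuples of training points, and they recover the NTK by discarding the interactions, among other simplifications.

Evaluating such a series means truncating it, which raises the question of how much interaction is necessary. Suppose each term may involve $k$ training points and the kernels may be chosen freely. Bernstein's theorem on approximating $|\zeta|$ [5] gives a lower bound of order $1/k$ on the error, and averaging over mini-batches gives an upper bound of order $1/\sqrt k$. We know of no earlier result that narrows this gap for deep networks. We close it at every depth:

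| Hidden layers | 1 | 2 | 3 | $D$ |
|---|---|---|---|---|
| Best error | $\eta/k$ | $\eta/\sqrt{k\log k}$ | $\eta/\sqrt{k\log\log k}$ | $\eta/\sqrt{k\log^{(D-1)}k}$ |

The first column is essentially classical. Our contributions are:

1. **A lower bound for all representor theories.** We construct networks on which no formula of order $k$ beats these rates. Thus a second hidden layer raises the order needed for accuracy $\epsilon\eta$ from $1/\epsilon$ to almost $1/\epsilon^2$.
2. **An optimal representor theory.** We construct a kernel of order $k$ that attains these rates for every width, input dimension and training set size.

### 1.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The ReLU $\tau(\zeta)=\max(\zeta,0)$ and the clipping map
$$\mathrm{cl}_B(\zeta)=\tau(\zeta+B)-\tau(\zeta-B)-B=\max(-B,\min(B,\zeta))$$
act coordinatewise. Iterated logarithms are normalized by $\ell_0(k)=k$ and $\ell_{j+1}(k)=1+\ln\ell_j(k)$, and we abbreviate $\ell_j=\ell_j(k)$. For a random vector, $\mathrm{sd}(X)^2=\mathbb E\|X-\mathbb EX\|^2$. Positive constants $c,C$ are absolute, while $c_D,C_D$ depend only on $D$. Their values may change between occurrences.

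## 2 Setting and Assumptions

We consider feedforward ReLU networks without biases, with $D\ge1$ hidden layers and weights $\Theta=(W^{[1]},\dots,W^{[D+1]})$:
$$h^{[0]}=x,\qquad a^{[j]}=W^{[j]}h^{[j-1]},\qquad h^{[j]}=\tau(a^{[j]}),\qquad f(x;\Theta)=a^{[D+1]}\in\mathbb R .$$
We assume:

1. **Bounded data:** inputs satisfy $\|x\|\le1$ and labels satisfy $|y|\le1$. The set of such pairs $z=(x,y)$ is $\mathcal Z$.
2. **Bounded weights:** $\|W^{[j]}\|\le1$ for all $j$.
3. **Bounded learning rate:** $0<\eta\le1$.

For a training set $\mathcal D=(z_1,\dots,z_N)$, a gradient step on the unregularized squared loss is
$$\Delta\Theta=-\frac\eta N\sum_{l=1}^N\big(f(x_l;\Theta)-y_l\big)\nabla_\Theta f(x_l;\Theta),$$
with the convention $\tau'(0)=0$. Its effect at a test input $x$ is $\Delta f(x;\mathcal D)=f(x;\Theta+\Delta\Theta)-f(x;\Theta)$. By backpropagation,
$$\Delta W^{[j]}=\frac1N\sum_l g^{[j]}(z_l),\qquad \|g^{[j]}(z)\|_F\le2\eta. \tag{1}$$
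Hence the updated weights have norm at most $3$, and $|\Delta f|\le C_D\eta$.

**Definition.** A function $p:\mathcal Z^N\to\mathbb R$ has *order $k$* if it is a sum of functions, each depending on at most $k$ of the $N$ arguments. The best error at order $k$ is
$$E_{k,N}(\Theta,x,\eta)=\inf_{p\text{ of order }k}\ \sup_{\mathcal D\in\mathcal Z^N}|\Delta f(x;\mathcal D)-p(\mathcal D)|.$$

The summands may depend arbitrarily on $\Theta,x,\eta,N$. They need not be continuous, positive definite, or polynomial in the labels. The NTK model has order one. Averaging $\Delta f$ over all mini-batches of size $k$ gives a function of order $k$, with error at most $C_D\eta/\sqrt k$ by (1).

### 2.1 Related Work: Representors, Attribution and Approximate Degree

The closest work is [4], which motivates the definition but gives no rate for truncating its representor series. Low-order expansions in the training set also occur as influence functions [6] and datamodels [7]. Saunshi et al. [8] study their mean-square accuracy through Fourier analysis. Koehler and Risteski [9] compare ReLU networks with polynomials in the input, a different notion of degree.

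For coordinatewise non-smooth functionals, polynomial approximation and moment matching give a known logarithmic gain over plug-in estimation [10, 11, 12]. Our first layer uses the same trade between bias and variance. The new problem is to carry this trade through compositions.

Several other ideas are borrowed. Daniely and Granot [13] propagate estimators through the layers of a network. Lemma 2 adapts the phase map from Kothari and O'Donnell's quantum mean estimator [14]. Lemma 3 adapts the accelerated random walks of Ambainis [15] and Szegedy [16]. Our lower bound amplifies hardness layer by layer, in the spirit of approximate degree bounds for Boolean circuits [17, 18]. The proofs below do not use these works as black boxes.

## 3 Estimating and Hiding a ReLU Activation

We begin with the standard polarization bound.

**Lemma 1.** *Let $P(\mu)=\int K\,d\mu^{\otimes k}$ with $K$ symmetric. If $|P(\mu)|\le A$ for every probability measure on $\{z_1,\dots,z_k\}$, then $|K(z_1,\dots,z_k)|\le(2e)^kA$.*

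Indeed, with $\mu_S$ the empirical law of $(z_l)_{l\in S}$,
$$K(z_1,\dots,z_k)=\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}|S|^kP(\mu_S). \tag{2}$$

An *$m$-sample estimator* is a fixed map from $\mathcal Z^m$ to a Euclidean space, evaluated at independent draws from a finitely supported law $\mu$. When $\mu$ is the empirical law of $\mathcal D$, its mean is a function of order $m$. The next two lemmas pass an estimator through a ReLU. In each, a single $Y$ works for all $\mu$.

**Lemma 2 (fresh samples).** *For every $m$-sample estimator $X$ and integer $n\ge2$, there is a $3nm$-sample estimator $Y$ with*
$$\|\mathbb EY-\tau(\mathbb EX)\|\le \frac Cn\,\mathrm{sd}(X),\qquad \mathrm{sd}(Y)\le C^n\,\mathrm{sd}(X).$$

**Lemma 3 (recycled samples).** *For every $m$-sample estimator $X$ and integer $n\ge2$ with $n^4\le m$, there is a $3m$-sample estimator $Y$ with*
$$\|\mathbb EY-\tau(\mathbb EX)\|\le \frac2{\sqrt n}\,\mathrm{sd}(X),\qquad \mathrm{sd}(Y)\le 3^{n^4}\mathrm{sd}(X).$$

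The lower bound needs a random encoding that clipping can decode but low frequencies cannot see.

**Lemma 4 (hiding channel).** *For each $\gamma>0$ there are positive constants $B,\Omega,\omega,V$, a finite set $\mathcal T$, functions $\pi_t:\mathbb R\to[0,1]$ with $\sum_{t\in\mathcal T}\pi_t=1$, and laws $\nu_t$ on $\mathbb R$, such that:*

1. *each $\pi_t$ is a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$;*
2. *the characteristic functions of the $\nu_t$ coincide on $[-\omega,\omega]$;*
3. *each $\nu_t$ has mean zero and fourth moment at most $V$;*
4. *if $t$ is drawn with probabilities $\pi_t(s)$ and then $\xi\sim\nu_t$, we have $\mathbb E(\mathrm{cl}_B(\xi)-s)^2\le\gamma(1+s^4)$.*

Lemmas 2–4 are proved in Appendix A.

## 4 A Lower Bound for Every Representor Theory

**Theorem 5.** *For all $D,k\ge1$ and $\eta\in(0,1]$ there are a network and a test input $x$ satisfying our assumptions, with input dimension and widths at most $C_Dk^2\ell_1^3$, such that*
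$$E_{k,N}(\Theta,x,\eta)\ge\frac{c_D\,\eta}{\sqrt{k\,\ell_{D-1}(k)}}\qquad\text{for all }N\ge C_Dk\,\ell_{D-1}(k).$$
*The bound still holds when the training points are restricted to a suitable finite set with all labels equal to $1$.*

The proof is in Appendix B. The idea is to let training points encode random sign vectors whose coordinates have means of size about $1/\sqrt{kr}$. Then $k$ samples leak only $e^{-cr}$ about each coordinate, in total variation. A Hadamard transform combined with Lemma 4 turns a leak $\lambda$ into a leak $\exp(-c\lambda^{-1/2})$, and one more hidden layer can undo this encoding. By Lemma 1, a bounded formula of order $k$ amplifies the final leak by a factor of at most $O((2e)^k)$. So $r$ of order $\ell_{D-1}$ is enough to defeat it.

### 4.1 Implication: Truncating the LeNK Series

In the representor series of [4], the term with multi-index $\mathbf k$ involves $\prod_jk_j$ training points explicitly. Through kernel warping it also contains at most $(D+1)\prod_jk_j$ factors $W^{[j]}+\Delta W^{[j]}$, each of order one by (1). Keeping the terms with $\prod_jk_j\le k$ therefore gives a function of order $(D+2)k$.

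Theorem 5 applies to every such truncation, however its terms are reweighted and however the higher derivatives of the ReLU at the initial weights are interpreted. The obstruction is proportional to $\eta$, so reducing the learning rate does not improve the worst-case error relative to the step size.

### 4.2 Application: Limits of Data Attribution

A polynomial of degree $k$ in the multiplicities of the training points has order $k$. Theorem 5 thus limits the uniform accuracy of polynomial datamodels and higher-order influence expansions after a single step.

There is also a dual statement, as in [19]. On the finite set of Theorem 5, linear programming duality gives a signed measure of total variation one that annihilates all functions of order $k$ and integrates $\Delta f$ to the best error. Its normalized positive and negative parts are two distributions over training sets. Any $k$ training points have the same joint law under both, yet the expected predictions differ by at least $c_D\eta/\sqrt{k\ell_{D-1}}$.

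## 5 An Optimal Representor Theory

**Theorem 6.** *For every network, test input and learning rate satisfying our assumptions, and every $k\ge1$, there is a kernel $K(x;\cdot):\mathcal Z^k\to\mathbb R$ such that, for all $N$ and all $\mathcal D\in\mathcal Z^N$,*
$$\Big|\Delta f(x;\mathcal D)-\frac1{N^k}\sum_{l_1,\dots,l_k=1}^NK(x;z_{l_1},\dots,z_{l_k})\Big|\le\frac{C_D\,\eta}{\sqrt{k\,\ell_{D-1}(k)}}.$$

The proof is in Appendix C. Only the mean of $K$ matters, so we may exchange bias for variance. In the first layer, Lemma 2 reduces the bias by a factor $\sqrt r$ and multiplies the noise by $C^r$. Each later layer uses Lemma 3 to keep this noise from becoming bias, at the price of exponentiating it again. The last hidden layer can tolerate amplification by a small power of $k$, which permits $r$ of order $\ell_{D-1}$.

### 5.1 Implication: The Interaction Order of a Gradient Step

Inverting the rate in Theorems 5 and 6 gives:

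**Corollary 7.** *Fix $D$. As $\epsilon\to0$, the least $k$ for which $E_{k,N}\le\epsilon\eta$ for all admissible networks, test inputs and $N$ is $\Theta(1/\epsilon)$ if $D=1$, and*
$$\Theta_D\!\left(\frac1{\epsilon^2\,\ell_{D-1}(1/\epsilon)}\right)\quad\text{if }D\ge2.$$

The two theorems also determine the smallest worst-case bias with which $k$ sampled training points can predict a full-batch step.

## 6 Conclusions and Future Directions

We have determined, up to constants at each fixed depth, the best accuracy of a representor formula with interactions of order $k$. The result concerns one step and the worst case: the hard network depends on $k$ and $\eta$, and the constants grow quickly with $D$. Our optimal kernel may have very large variance, so it is an approximation theorem rather than a practical sampling method. The sharp rates at a prescribed width, at random initialization, and over many steps remain open.

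## Appendix A: Proofs of the Activation Lemmas

In Lemmas 2 and 3 it suffices to treat scalar $X$. For vectors, apply the construction to every coordinate using the same samples, and sum the squared inequalities. Write $a=\mathbb EX$ and $\sigma=\mathrm{sd}(X)$.

### A.1 Proof of Lemma 2

For $y\in\mathbb R$ and complex $|w|<1$, put
$$u(y)=\frac{1+iy}{1-iy}=e^{2i\arctan y},\qquad F_w(y)=\frac{1-wu(y)}{1+wu(y)}.$$
Then $\operatorname{Re}F_w\ge(1-|w|)/2$. With $Q(y)=(1+w)-iy(1-w)$, direct calculation gives
$$F_w''(y)=\frac{8w(1-w)}{Q(y)^3},\qquad |Q(y)|\ge|1-w|\operatorname{Re}\frac{1+w}{1-w}=\frac{1-|w|^2}{|1-w|}.$$
Let $w=\varrho e^{i\phi}$ with $\varrho=1-1/n$ and $|\phi|\le\pi$. Then $|1-w|\le1/n+|\phi|$, so $|F_w''|\le8(1+n|\phi|)^4/n$. For a finitely supported real variable $Z$, Taylor's theorem and $\operatorname{Re}F_w\ge1/(2n)$ give
$$\left|\frac1{\mathbb EF_w(Z)}-\frac1{F_w(\mathbb EZ)}\right|\le\min\{4n,\ 16n(1+n|\phi|)^4\operatorname{Var}Z\}. \tag{3}$$

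Let $J$ be the probability density on $[-\pi,\pi]$ proportional to $(\sin(n\phi/2)/\sin(\phi/2))^6$. This Jackson kernel has degree $3(n-1)$, has nonnegative coefficients $J_r=\int J(\phi)\cos(r\phi)\,d\phi$, and satisfies $J(\phi)\le Cn(1+n|\phi|)^{-6}$. In particular $J_r\ge1-Cr^2/n^2$. Define
$$\Psi(Z)=\int_{-\pi}^{\pi}J(\phi)\operatorname{Re}\frac1{\mathbb EF_{\varrho e^{i\phi}}(Z)}\,d\phi .$$
By (3),
$$|\Psi(Z)-\Psi(\mathbb EZ)|\le Cn\min(1,\operatorname{Var}Z). \tag{4}$$

For a constant $y$ we have $\Psi(y)=1+2\sum_{r\ge1}J_r\varrho^r\cos(2r\arctan y)$. Substituting $y=\tan\theta$ gives
$$\int_0^\infty\frac{1-\cos(2r\arctan y)}{y^2}\,dy=\int_0^{\pi/2}\frac{2\sin^2r\theta}{\sin^2\theta}\,d\theta=\pi r.$$
Hence $\int_0^\infty(\Psi(0)-\Psi(ta))\,t^{-2}dt=\kappa|a|$, where $\kappa=2\pi\sum_rrJ_r\varrho^r\ge cn^2$. Writing $\nu$ for the law of $X$, set
$$P(\nu)=\frac1\kappa\int_0^\infty\frac{\Psi(0)-\Psi(tX)}{t^2}\,dt.$$
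Since $\int_0^\infty\min(1,t^2\sigma^2)\,t^{-2}dt=2\sigma$, (4) shows that this integral converges absolutely and that
$$\big|P(\nu)-|a|\big|\le C\sigma/n. \tag{5}$$

Next we show that $P$ is a polynomial in $\nu$. The function $w\mapsto\mathbb EF_w(Z)=1+2\sum_{r\ge1}(-w)^r\,\mathbb E[u(Z)^r]$ has no zeros in the unit disc. The $r$th Taylor coefficient of its reciprocal is a polynomial of degree at most $r$ in the moments of $u(Z)$, and only $r<3n$ contribute to $\Psi$. Thus $\Psi(0)-\Psi(tX)$ is the integral of a symmetric kernel against $\nu^{\otimes3n}$. By (2), that kernel is pointwise integrable against $t^{-2}dt$. So there is a symmetric $K$ on $\mathbb R^{3n}$ with
$$P(\nu)-\mathbb E|X|=\int K\,d\nu^{\otimes3n}\quad\text{for all finitely supported }\nu.$$
By (5), the left side is at most $C\sigma$ in absolute value. Lemma 1 gives $|K(x_1,\dots,x_{3n})|\le C(2e)^{3n}\max_{l,l'}|x_l-x_{l'}|$.

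Take independent copies $X_1,\dots,X_{3n}$ of $X$, and let $Y=\tau(X_1)+\frac12K(X_1,\dots,X_{3n})$. Its mean is $(a+P(\nu))/2$, so (5) bounds its bias. The maximum above has $L^2$ norm at most $6n\sigma$, so $\mathrm{sd}(Y)\le C^n\sigma$. ∎

### A.2 Proof of Lemma 3

Split the $m$ arguments of $X$ into $b=n^4$ blocks, each of size at most $2m/b$. Let $Z_0\sim\mu^{\otimes m}$, and obtain $Z_{t+1}$ by resampling a uniformly chosen block of $Z_t$. The stationary chain $Z_0,\dots,Z_b$ uses at most $3m$ samples.

Its transition operator $P$ on $L^2(\mu^{\otimes m})$ is an average of $b$ commuting orthogonal projections, whose product is the projection $\Pi$ onto constants. So its spectrum on mean-zero functions lies in $[0,1-1/b]$.

Put $d=n^3$ and define the polynomial $T(\zeta)=\sum_{r=0}^dc_r\zeta^r$ by
$$T(\cos\theta)=\frac{\sin((d+1)\theta)}{(d+1)\sin\theta}.$$
Then $\sum c_r=1$, and the Chebyshev recurrence gives $\sum|c_r|\le3^d$. On $[0,1-1/b]$ we have $|T|\le\sqrt b/(d+1)\le1/n$. Therefore
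$$T(P)=\Pi+R,\qquad R=(1-\Pi)R(1-\Pi),\qquad\|R\|\le1/n.$$
Define $Y$ by averaging the following expression over the choices of blocks:
$$\sum_{r_1,\dots,r_{n-1}=0}^dc_{r_1}\cdots c_{r_{n-1}}\ \tau\Big(\frac1n\sum_{l=0}^{n-1}X(Z_{r_1+\dots+r_l})\Big).$$

**Variance.** Each value of $\tau$ here is within $\sigma$ of $\tau(a)$ in $L^2$. The coefficients sum to one, and their absolute values sum to at most $3^{nd}$. So $\mathrm{sd}(Y)\le3^{n^4}\sigma$.

**Bias.** We compare $Y$ with $Y_0=\tau(\frac1n\sum_lX_l)$ for $n$ independent copies of $X$, whose bias is at most $\sigma/\sqrt n$. Use
$$\tau(S/n)=\frac S{2n}+\frac1{\pi n}\int_0^\infty\frac{1-\cos sS}{s^2}\,ds .$$
The linear parts have equal means. Let $M$ denote multiplication by $e^{isX}$. The signed average of $\mathbb Ee^{isS}$ arising from $Y$ is $\Pi M\big((\Pi+R)M\big)^{n-1}1$. In its expansion, the term without $R$ is the corresponding expectation for $Y_0$.

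In every other term, the first $R$ is preceded by $\Pi M$ and the last is followed by $M\Pi$. Moreover,
$$\|\Pi M(1-\Pi)\|=\|(1-\Pi)M\Pi\|=\mathrm{sd}(e^{isX})\le\min(1,s\sigma).$$
These terms total at most $((1+1/n)^{n-1}-1)\min(1,s^2\sigma^2)\le2\min(1,s^2\sigma^2)$. Integrating gives $|\mathbb EY-\mathbb EY_0|\le4\sigma/(\pi n)\le\sigma/\sqrt n$. ∎

### A.3 Proof of Lemma 4

Given $s$, let $t$ be $B$ times the average of $n$ independent signs with mean $\sin(s/B)$. This defines a finite set $\mathcal T\subset[-B,B]$ and the functions $\pi_t$. Property 1 holds with $\Omega=n/B$. Since $|\sin\theta-\theta|\le\theta^2/2$,
$$\mathbb E(t-s)^2\le B^2/n+s^4/(4B^2).$$

Let $q_0$ be the probability density proportional to $(1+x^2)^{-3}$. Let $\varphi_0$ be a real even Schwartz function with $\int e^{i\theta x}\varphi_0(x)\,dx=1$ for $|\theta|\le1$. Set $q(x)=\omega q_0(\omega x)$ and $\varphi(x)=\omega\varphi_0(\omega x)$. For $\beta\in(0,1)$, define
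$$\nu_t=(1-\beta)\delta_t+\big[\beta q(x)+(1-\beta)(\varphi(x)-\varphi(x-t))\big]dx,$$
where $\delta_t$ is the point mass at $t$.

If $\omega B\le1$, the mean value theorem gives $|\varphi(x)-\varphi(x-t)|\le C\omega Bq(x)$. So $\nu_t$ is a probability measure once $\omega$ is small enough. On $[-\omega,\omega]$ its characteristic function is $\beta\hat q+1-\beta$, which does not depend on $t$. Its mean is $(1-\beta)t-(1-\beta)t=0$, and its fourth moment is finite. This proves properties 2 and 3.

Finally, $\xi=t$ with probability $1-\beta$, so
$$\mathbb E(\mathrm{cl}_B(\xi)-s)^2\le8B^2\beta+2B^2/n+s^4/(2B^2).$$
Choose $B$, then $n$ and $\beta$, and then $\omega$. ∎

## Appendix B: Proof of Theorem 5

### B.1 Two Distributions over Training Sets

For $j=D,D-1,\dots,1$, choose a channel from Lemma 4 with constants $B_j,\Omega_j,\omega_j,V_j$ and accuracy $\gamma_j$ satisfying
$$\gamma_j(1+3V_{j+1})\le(8D)^{-2},\qquad V_{D+1}=1.$$
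These depend only on $D$. Let $A\ge1$ be sufficiently large in terms of $D$, and put
$$\delta=\frac1{A\sqrt{k\ell_{D-1}}}.$$
We may assume $\delta B_j\le1$ for all $j$ and $\delta^2V_1\le1/32$. Let $N\ge128\delta^{-2}$.

For $1\le j<D$, let $M_j$ be the least power of four that is at least $(A\ell_{D-1-j})^2$. Let $I$ be the grid with side lengths $M_1,\dots,M_{D-1}$, which is a single point if $D=1$. Its size is $M\le C_Dk^2\ell_1^3$.

The $4\times4$ matrix $\frac12\mathbf1\mathbf1^{\mathsf T}-\mathrm{Id}$ has a tensor power of size $M_j$, with entries $\pm M_j^{-1/2}$. Let $U_j$ act on $\mathbb R^I$ by this power along axis $j$. It is symmetric and orthogonal, and $U_j\mathbf1=\mathbf1$.

Given a sign $b$, start from $s^{[D]}=b\mathbf1$. For $j=D,\dots,1$, pass the coordinates of $s^{[j]}$ independently through channel $j$, obtaining $t^{[j]}$ and then $\xi^{[j]}$. If $j>1$, set $s^{[j-1]}=U_{j-1}\xi^{[j]}$. Finally, given $\xi^{[1]}$, draw $\zeta_1,\dots,\zeta_N\in\{\pm1\}^I$ with all entries independent and coordinate means $\sin(\delta\xi_i^{[1]})$.

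Let $\bar\zeta$ be their average, and define the decoder
$$y^{[1]}=\mathrm{cl}_{B_1}(\bar\zeta/\delta),\qquad y^{[j+1]}=\mathrm{cl}_{B_{j+1}}(U_jy^{[j]}),\qquad G=\frac1M\sum_{i\in I}y_i^{[D]}.$$

### B.2 The Decoder Recovers the Sign

Write $\|Y\|_*^2=\mathbb E\|Y\|^2/M$. Given $t^{[j+1]}$, the coordinates of $\xi^{[j+1]}$ are independent and centered. So each coordinate of $s^{[j]}$ has fourth moment at most $3V_{j+1}$, and this also holds for $j=D$. Property 4 gives
$$\|\mathrm{cl}_{B_j}(\xi^{[j]})-s^{[j]}\|_*\le1/(8D).$$
Also,
$$\|\bar\zeta/\delta-\xi^{[1]}\|_*^2\le\frac1{N\delta^2}+\frac{\delta^2V_1}4\le\frac1{64}.$$
Clipping is 1-Lipschitz, and $U_j$ is an isometry taking $s^{[j]}$ to $\xi^{[j+1]}$. By induction, $\|y^{[j]}-s^{[j]}\|_*\le1/8+j/(8D)$. Hence
$$\mathbb E_b|G-b|\le1/4. \tag{6}$$

### B.3 Formulas of Order $k$ Do Not

A *$j$-cell* is a subset of $I$ obtained by letting axes $1,\dots,j-1$ vary and fixing the rest. Thus $1$-cells are points, and $I$ is the only $D$-cell.

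Given $t^{[j]}$, the restrictions of $(\zeta_1,\dots,\zeta_k)$ to different $j$-cells are independent. The law $P_t^{[j]}$ on a cell depends only on the restriction $t$ of $t^{[j]}$ to that cell. We claim that
$$\lambda_j:=\max_{t,t'}\|P_t^{[j]}-P_{t'}^{[j]}\|_1\le6\exp(-c_DA\ell_{D-j}), \tag{7}$$
with $c_D$ independent of $A$.

**Base case.** The law of $k$ independent signs with mean $\sin\theta$ is the entrywise square of the unit vector
$$\psi(\theta)=\big(\cos(\tfrac\pi4-\tfrac\theta2),\ \sin(\tfrac\pi4-\tfrac\theta2)\big)^{\otimes k}=2^{-k/2}\sum_{\varsigma\in\{\pm1\}^k}e^{i\theta\sum_l\varsigma_l/2}\,e_\varsigma,$$
where $(e_\varsigma)$ is a fixed complex orthonormal basis. Obtain $\tilde\psi$ by deleting the terms with $|\sum_l\varsigma_l|>\omega_1/\delta$. Hoeffding's inequality gives $\|\psi-\tilde\psi\|^2\le2e^{-\omega_1^2/(2k\delta^2)}$, and Cauchy–Schwarz gives $\big\||\psi|^2-|\tilde\psi|^2\big\|_1\le2\|\psi-\tilde\psi\|$.

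Each entry of $|\tilde\psi(\delta\xi)|^2$ has frequencies in $[-\omega_1,\omega_1]$ as a function of $\xi$. By property 2, its mean under $\nu_t$ does not depend on $t$. Therefore $\lambda_1\le6\exp(-\omega_1^2A^2\ell_{D-1}/4)$.

**Inductive case.** Let $j<D$ and $\ell=\ell_{D-1-j}$. By (7), for large $A$,
$$M_j\lambda_j\le24A^2\ell^2(e\ell)^{-c_DA}\le1/2,$$
uniformly in $k$.

Fix a $(j+1)$-cell, which consists of $M_j$ $j$-cells. Write $P_t^{[j]}=P_*+R_t$, where $P_*$ is one fixed law in the family, so that $\|R_t\|_1\le\lambda_j$. The law on the $(j+1)$-cell given $t^{[j+1]}$ is
$$\sum_{S\subseteq\{1,\dots,M_j\}}\mathbb E\Big[\bigotimes_{v\in S}R_{t_v}\otimes\bigotimes_{v\notin S}P_*\ \Big|\ t^{[j+1]}\Big], \tag{8}$$
where $t_v$ is the restriction of $t^{[j]}$ to the $v$th $j$-cell.

Suppose $|S|\le\omega_{j+1}\sqrt{M_j}/\Omega_j$. By property 1, the probability of any value of $(t_v)_{v\in S}$ given $\xi^{[j+1]}$ is a finite linear combination of functions $\exp(i\langle U_j\theta,\xi^{[j+1]}\rangle)$. Here $\theta$ is supported on the cells in $S$, and $\|\theta\|_\infty\le\Omega_j$. A line along axis $j$ meets these cells in at most $|S|$ points, so
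$$\|U_j\theta\|_\infty\le\Omega_j|S|/\sqrt{M_j}\le\omega_{j+1}.$$
By conditional independence and property 2, the law of $(t_v)_{v\in S}$ does not depend on $t^{[j+1]}$. Neither, then, does the corresponding term of (8). Summing the remaining terms gives
$$\lambda_{j+1}\le2\sum_{n>\omega_{j+1}\sqrt{M_j}/\Omega_j}(M_j\lambda_j)^n\le4\cdot2^{-\omega_{j+1}A\ell/\Omega_j}.$$
This proves (7).

Now suppose that a function $p$ of order $k$ satisfies $|p-G|\le1/4$ on $(\{\pm1\}^I)^N$. Then $|p|\le B_D+1$. There is a symmetric $K$ with $\int p\,d\mu^{\otimes N}=\int K\,d\mu^{\otimes k}$ for every $\mu$, and Lemma 1 gives $|K|\le(2e)^k(B_D+1)$.

Our samples are conditionally i.i.d., and the law of the first $k$ is a mixture of the laws $P_t^{[D]}$. For large $A$, (7) therefore gives
$$|\mathbb E_{+}p-\mathbb E_{-}p|\le6(B_D+1)(2e)^ke^{-c_DAk}<1.$$
But (6) gives $\mathbb E_+p\ge1/2$ and $\mathbb E_-p\le-1/2$, a contradiction. Hence **no function of order $k$ approximates $G$ uniformly to within $1/4$.**

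### B.4 A Gradient Step Computes the Decoder

Put $\mathbf e=\mathbf1/\sqrt M$, $\beta_j=\delta B_j\le1$ and $\chi=\eta/(4\cdot3^D)$. Every hidden layer has the form
$$h^{[j]}=(h_+^{[j]},h_-^{[j]},o_j,o_j')\in\mathbb R^I\times\mathbb R^I\times\mathbb R\times\mathbb R,$$
and we write $v^{[j]}=h_+^{[j]}-h_-^{[j]}-\beta_jo_j\mathbf e$. For an input $(x_0,x_1,x_2,x')\in\mathbb R^3\times\mathbb R^I$, set $w=x'/3-\chi(1-\beta_1)x_1\mathbf e$. Define the weights by
$$\begin{aligned}
a^{[1]}&=\big(w,\ -w,\ \chi(x_1-x_2),\ \chi(x_1+x_2)\big),\\
a^{[j+1]}&=\tfrac13\big(U_jv^{[j]}+\beta_{j+1}o_j'\mathbf e,\ \ U_jv^{[j]}-\beta_{j+1}o_j'\mathbf e,\ \ o_j',\ \ o_j'\big)\qquad(j<D),\\
f&=\tfrac13\langle\mathbf e,v^{[D]}\rangle.
\end{aligned}$$
The first map has norm at most $\sqrt2/3+(2+\sqrt2)\chi<1$, and the others have norm at most $\sqrt6/3<1$. By the definition of clipping,
$$v^{[j+1]}=\tfrac13\,\mathrm{cl}_{\beta_{j+1}o_j'/\sqrt M}(U_jv^{[j]}),\qquad o_{j+1}'=o_j'/3. \tag{9}$$

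For small $\rho>0$, encode $\zeta\in\{\pm1\}^I$ as the training input $x_\zeta=(\frac12,0,\rho,\rho^2\zeta)$ with label $1$. The test input is $x=(\frac12,\frac12,0,0)$. Below, the network is fixed as $\rho\to0$, and the error terms are uniform in $N$ and the training set.

At $x_\zeta$ we have $o_1=0$, $o_1'=\chi\rho$ and $v^{[1]}=\rho^2\zeta/3$. For small $\rho$, no hidden pre-activation vanishes and no clipping in (9) is active. Since $U_j\mathbf e=\mathbf e$, locally $f=3^{-D}\langle\mathbf e,v^{[1]}\rangle$. Thus
$$\frac{\partial f}{\partial a^{[1]}}=\frac{3^{-D}}{2\sqrt M}\,(\zeta+\mathbf1,\ \zeta-\mathbf1,\ 0,\ 0).$$
All hidden activations at $x_\zeta$ are $O(\rho)$. So the residual is $-1+O(\rho)$, and $\Delta W^{[j]}=O(\rho)$ for $j\ge2$.

Since $\langle x_\zeta,x\rangle=1/4$, the first pre-activation at $x$ after the step is
$$\frac\chi2\Big(\frac{\bar\zeta}{\sqrt M}+\beta_1\mathbf e,\ \ \frac{\bar\zeta}{\sqrt M}-\beta_1\mathbf e,\ \ 1,\ \ 1\Big)+O(\rho).$$
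By (9), $v^{[j]}=3^{1-j}\chi\delta\,y^{[j]}/(2\sqrt M)+O(\rho)$, and so
$$f(x;\Theta+\Delta\Theta)=\frac{\eta\delta}{8\cdot9^D}\,G+O(\rho).$$
The value $f(x;\Theta)$ does not depend on the training set. Fixing $\rho$ small enough, Section B.3 shows that every formula of order $k$ has error at least $\eta\delta/(64\cdot9^D)$ on some training set built from the points $(x_\zeta,1)$. ∎

## Appendix C: Proof of Theorem 6

Since $|\Delta f|\le C_D\eta$, we may assume that $k$ is large in terms of $D$. For a sufficiently small $c_0=c_0(D)\in(0,1)$, put
$$m=\lfloor k/4^{D+2}\rfloor,\qquad r=\lfloor c_0\ell_{D-1}\rfloor,\qquad\epsilon=\eta/\sqrt{mr}.$$
Then $2\le r\le m$.

Let $\mu$ be the empirical law of $\mathcal D$. Let $a^{[j]}$ and $h^{[j]}$ now denote the values at $x$ after the step, so that $\|h^{[j]}\|\le3^j$. For $1\le j\le D$ we construct an estimator $\hat h^{[j]}$ that uses at most $4^{j+1}m$ samples and satisfies
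$$\|\mathbb E\hat h^{[j]}-h^{[j]}\|\le C_D\epsilon,\qquad\text{and, if }j<D,\quad\mathrm{sd}(\hat h^{[j]})\le\ell_{D-1-j}^{1/16}\,\epsilon. \tag{10}$$

**Base case.** Average $g^{[1]}$ over $\lceil m/r\rceil$ samples to get $\hat g$. The estimator $(W^{[1]}+\hat g)x$ has mean $a^{[1]}$, and by (1) its standard deviation is at most $2\eta\sqrt{r/m}=2r\epsilon$.

Apply Lemma 2 with $n=r$. The result uses at most $6m$ samples, has bias at most $C\epsilon$, and has standard deviation at most $C^r\epsilon$. If $D\ge2$, then
$$C^r\le(e\ell_{D-2})^{c_0\ln C}\le\ell_{D-2}^{1/16}$$
for small $c_0$ and large $k$. This gives (10) for $j=1$.

**Linear step.** For $2\le j\le D+1$, average $g^{[j]}$ over $m$ fresh samples to get $\hat g$, and put $\hat a^{[j]}=(W^{[j]}+\hat g)\hat h^{[j-1]}$. By independence, its mean is $(W^{[j]}+\Delta W^{[j]})\,\mathbb E\hat h^{[j-1]}$. So its bias is at most $C_D\epsilon$.

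If $j\le D$, write $\ell=\ell_{D-j}$. The identity
$$\hat a^{[j]}-a^{[j]}=(W^{[j]}+\hat g)(\hat h^{[j-1]}-h^{[j-1]})+(\hat g-\Delta W^{[j]})h^{[j-1]}$$
gives
$$\mathrm{sd}(\hat a^{[j]})\le3(\ell^{1/16}+C_D)\epsilon+2\cdot3^D\sqrt r\,\epsilon\le C_D\ell^{1/16}\epsilon,$$
where we used $r\le\ell_{D-1}\le1+\ln\ell$.

**Activation step.** For $2\le j\le D$, apply Lemma 3 to $\hat a^{[j]}$ with $n=\lceil\ell^{1/8}\rceil$. This is allowed because $n^4\le16\sqrt\ell\le16\sqrt k\le m$. The resulting estimator $\hat h^{[j]}$ uses at most $3(4^j+1)m\le4^{j+1}m$ samples. Since $\tau$ is 1-Lipschitz and $\sqrt n\ge\ell^{1/16}$, its bias is at most $C_D\epsilon$. For $j<D$ and large $k$,
$$\mathrm{sd}(\hat h^{[j]})\le C_D\,3^{16\sqrt\ell}\,\ell^{1/16}\epsilon\le e^{(\ell-1)/16}\epsilon=\ell_{D-1-j}^{1/16}\,\epsilon.$$
This proves (10).

Finally, take $K=\hat a^{[D+1]}-f(x;\Theta)$. It uses at most $4^{D+2}m\le k$ samples, its definition does not involve $\mathcal D$, and its mean is within $C_D\epsilon\le C_D\eta/\sqrt{k\ell_{D-1}}$ of $\Delta f(x;\mathcal D)$. ∎
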